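# Rotting bandits can be twice as hard as stationary ones

Claude

*Autonomous unpublished manuscript*

## Abstract

In rotting bandits, the value of an action decreases with time (restless decay) or with its use (rested decay). Seznec et al. (2020) proved that one policy, RAW-UCB, has logarithmic regret in both settings. They left open whether it can match the asymptotics of stationary bandits. We show that in general no policy can. For piece-wise constant means with long pieces and Gaussian noise, we determine the optimal coefficient of $\log T$ in both settings. A rested arm that drops by $D$ to a gap $\Delta$ needs $\max(2/\Delta^2,4/D^2)\,\sigma^2\log T$ further pulls, up to twice the Lai–Robbins number. A single anytime policy matches both lower bounds without knowing the setting. We also find the critical tuning of RAW-UCB. At $\alpha=2$ its gap-dependent constant is at most $4$, against the published $32$, and $4$ is optimal for rested decay. For $1\le\alpha<2$, its regret on stationary problems is $T^{2-\alpha+o(1)}$.

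## 1 Introduction

A learner who recommends songs or exercises has to notice when a good action wears out. If nothing wears out, the price of learning is known exactly: under Gaussian noise, an arm with gap $\Delta$ costs $(2+o(1))\sigma^2\log T/\Delta$ (Lai and Robbins, 1985).

For decreasing rewards, Seznec et al. (2020) bound the cost of each gap under RAW-UCB by $8\alpha\sigma^2\log T/\Delta$, where the confidence parameter $\alpha$ is at least $4$. Their experiments favor $\alpha=1.4$, which they read as a sign that decay may not call for wider confidence intervals. They leave the asymptotic analysis open. We carry it out and find that decay has a price of its own.

**Restless bandits and change detection.** When rewards may increase, logarithmic regret is out of reach (Garivier and Moulines, 2011), except under assumptions such as simultaneous changes (Mukherjee and Maillard, 2019). Huang et al. (2025) prove a gap-dependent lower bound that treats the breakpoints as known, and they suggest that unknown breakpoints should cost more. Besson et al. (2022), among others, combine an index policy with a change detector. Our algorithm borrows this idea.

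Our lower bounds build on the change-of-measure arguments of sequential detection (Lorden, 1971; Lai, 1998). There, an unknown change time adds $\log T$ to the required evidence (Huang and Veeravalli, 2024; Saha and Ramdas, 2026), as it does in universal coding (Merhav, 1993). A bandit learner differs from a detector because it may return to an arm, reuse old samples and take hints from other arms. We determine how the costs of detection and exploration then combine.

**Rested rotting bandits.** This model is due to Heidari et al. (2016) and Levine et al. (2017). Seznec et al. (2019) showed that its gap-dependent regret is within a constant factor of the stationary one. Seznec et al. (2020) reduced this factor, and Seznec (2020) experiments with narrower confidence bounds. We know of no earlier lower bound for this model above the stationary one.

We make three contributions.

- We prove lower bounds with explicit constants for restless (Section 4) and rested (Section 5) decay. The rested constant exceeds the stationary one by a factor that can be arbitrarily close to $2$.
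- We give one policy (Section 3) that attains both constants and keeps the gap-free rates of RAW-UCB for bounded means.
- We show that the constant $32$ of RAW-UCB can be lowered to $4$ on these problems, and that its empirical tuning has polynomial regret (Section 6).

## 2 Decreasing bandits and consistent policies

There are $K\ge2$ arms, each with a non-increasing function $\mu_i$. All values lie in an interval of length $V$. Let $i_t$ be the arm pulled at round $t$ and $N_{i,t}$ the number of pulls of $i$ up to round $t$. The $n$-th pull of $i$, made at round $t$, returns $m_{i,n}+\varepsilon_{i,n}$. Here $m_{i,n}=\mu_i(t)$ in a *restless* problem and $m_{i,n}=\mu_i(n)$ in a *rested* one.

The $\varepsilon_{i,n}$ are independent standard Gaussians. For variance $\sigma^2$, multiply all coefficients of $\log T$ by $\sigma^2$. We use the standard fact that the noise variables still unused at a deterministic round are again independent standard Gaussians.

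**Learning problem.** Let $\mu_{i,t}$ be the mean that arm $i$ would give at round $t$, and let $\mu^\star_t=\max_i\mu_{i,t}$. The regret $R_T\ge0$ is the largest total mean achievable in $T$ rounds minus the total mean collected.

Round $t$ is a *mistake* if $\mu_{i_t,t}<\mu_t^\star$, and $M_t$ counts the mistakes up to round $t$. In both settings,
$$R_T\le\sum_{t\le T}(\mu_t^\star-\mu_{i_t,t})\le VM_T. \tag{1}$$
For rested problems this holds because $\mu_t^\star$ is at least the $t$-th largest of all the values $\mu_i(n)$.

A policy is *consistent* for a setting if, for every finite set $S\subset\mathbb R$, its worst expected regret over the problems of this setting with values in $S$ is at most $T^{o(1)}$. In our lower bounds, the policy may be randomized and may know both $T$ and the setting.

**Many problems against one alternative.** All our bounds for consistent policies follow from one inequality.

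**Lemma 1.** *Let $\nu$ and $(\mu^j)_{j\in J}$ be problems, let $(E_j)_{j\in J}$ be events determined by the first $T$ rounds, and let $q,\epsilon,\kappa>0$. Assume that:*

1. *on $E_j$, we have $\sum_{t\le T}(\mu^j_{i_t,t}-\nu_{i_t,t})^2\le 2q\log T$;*
2. *on $E_j$, the regret evaluated in $\nu$ is at least $\kappa T$;*
3. *no history belongs to more than $p$ of the events.*

*Then*
$$\sum_{j\in J}\mathbb P_{\mu^j}(E_j)\le\frac p\kappa\,T^{q+\epsilon-1}\,\mathbb E_\nu[R_T]+\frac{2q|J|}{\epsilon^2\log T}.$$

For one problem, the bound is informative when $q<1$, which is the argument of Lai and Robbins. For about $T$ possible locations of a drop, it is informative whenever $q<2$.

## 3 The anchored RAW-UCB algorithm

**Notation.** At round $t$, let $\hat\mu_i^h$ and $\bar\mu_i^h$ be the averages of the last $h$ rewards of arm $i$ and of their means. After pulling each arm once, RAW-UCB maximizes
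$$U^\alpha_{i,t}=\min_{h\le N_{i,t-1}}\Big(\hat\mu_i^h+\sqrt{2\alpha\log t/h}\Big).$$

Our policy uses a narrower bound in two situations: at the start of an arm's history, and just after a confirmed drop. Its parameters at round $t$ are
$$\lambda=\max(1,\lceil\log t\rceil),\quad b=\lceil\lambda^{3/4}\rceil,\quad w=b^2,\quad \eta=\lambda^{-1/8},\quad r(\gamma)=\sqrt{2\gamma\lambda}+2\sqrt b .$$
Going backwards from the $n$-th pull of arm $i$, form $\min(b,\lfloor n/b\rfloor)$ consecutive blocks of $b$ rewards. With $y_j$ the block averages, set
$$Z_{i,n}(v)=\Big(b\sum_j(v-y_j)_+^2\Big)^{1/2}.$$
This statistic measures the evidence that the arm is below $v$.

**The policy $\pi_{\rm A}$.** Pull each arm once. At every later round $t$:

1. Call arm $i$ *anchored* if $N_{i,t-1}\le w$, or if it raised an alarm at a round $s\ge t/\lambda$ and has been pulled fewer than $w$ times since.
2. Give arm $i$ the index $U^4_{i,t}$. If it is anchored, take the minimum of this and $\sup\{v:Z_{i,N_{i,t-1}}(v)\le r(1)\}$.
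3. Pull an arm $i$ of largest index, and let $n=N_{i,t}$.
4. Arm $i$ *raises an alarm* if it was pulled in at least $2w$ of the last $3w$ rounds and $Z_{i,n}(\hat u-\eta)>r(2)$. Here $\hat u$ is the average reward of its pulls $n-2w+1,\dots,n-w$.

These parameters are chosen for a short asymptotic proof, and we make no claim about practical horizons.

**A favorable event.** A round $t>K$ is *good* if each arm's index is at least $\mu_{i,t}$, and $|\hat\mu_i^h-\bar\mu_i^h|\le\sqrt{8\log t/h}$ for all $i$ and $h$. All other rounds are *bad*.

**Proposition 1.** *On every rested or restless problem, round $t>K$ is bad with probability at most $C_0K(1+V)/(t\log^2t)$. Hence the number $B$ of bad rounds satisfies $\mathbb E[B]\le C_1K(1+V)$. The constants $C_0,C_1$ are universal.*

On good rounds, $\pi_{\rm A}$ satisfies the conclusion of Lemma 1 of Seznec et al. (2020), so their gap-free argument carries over.

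**Proposition 2.** *On every rested problem, $\pi_{\rm A}$ has $R_T\le\sqrt{32KT\log T}+V(K+B)$. On every restless problem, for any partition of the rounds into intervals $I_1,\dots,I_\Upsilon$,*
$$R_T\le\sqrt{32\Upsilon KT\log T}+\sum_k|I_k|\,\omega_k+V(\Upsilon K+B),$$
*where $\omega_k$ is the decrease of $\mu^\star_t$ within $I_k$.*

For bounded $V$, stationary intervals give the rate $\sqrt{\Upsilon KT\log T}$. Equal intervals give the rate $\tilde O(T^{2/3})$ for arbitrary decay.

## 4 Restless rotting bandits

**Setup.** A *restless profile* is an array $u=(u_{i,k})_{i\le K,\,k\le\Upsilon}$ that is non-increasing in $k$, with a unique best arm $i_k^\star$ for each $k$. Write $u_k^\star$ for the best value and $\Delta_{i,k}=u_k^\star-u_{i,k}$.

Fix $0<\rho<1/\Upsilon$. A *placement* is a sequence $0=t_0<\dots<t_\Upsilon=T$ with steps of at least $\rho T$. It defines the problem with $\mu_i(t)=u_{i,k}$ on the batch $(t_{k-1},t_k]$. "Almost all placements" means all but a fraction that vanishes as $T\to\infty$.

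Arm $i$ *falls* at batch $k$ if $i=i^\star_{k-1}\ne i_k^\star$. In that case let $d_{i,k}=4/(u_{i,k-1}-u_{i,k})^2$, and otherwise let $d_{i,k}=0$. Set $x_{i,k}=0$ if $i=i_k^\star$, and otherwise
$$x_{i,k}=\max\left\{d_{i,k},\ \frac{2-\sum_{l<k}x_{i,l}\,(u_k^\star-u_{i,l})_+^2}{\Delta_{i,k}^2}\right\}. \tag{2}$$
Finally, let $c(u)=\sum_{i,k}x_{i,k}\Delta_{i,k}$.

**Lower bound.**

**Theorem 1.** *Let a policy be consistent for restless problems. For every restless profile and every $\delta>0$, almost all placements satisfy $\mathbb E[R_T]\ge(1-\delta)\,c(u)\log T$.*

**Upper bound.**

**Theorem 2.** *For every restless profile, $\pi_{\rm A}$ has $\mathbb E[R_T]\le(c(u)+o(1))\log T$, uniformly over placements.*

**Do unknown breakpoints cost anything?** A learner who is told the breakpoints and restarts an optimal stationary policy has coefficient $2H(u)$, where $H(u)=\sum_k\sum_{i\neq i_k^\star}1/\Delta_{i,k}$.

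Let one arm pay $0$, and let the other drop from $\beta>0$ to $-\Delta$. Then
$$c(u)=\frac2\beta+\max\Big\{\frac2\Delta,\frac{4\Delta}{(\Delta+\beta)^2}\Big\},$$
which exceeds $2H(u)$ when $\beta<(\sqrt2-1)\Delta$. So no consistent policy satisfies Theorem 3 of Seznec et al. (2020) with the stationary constant. On other profiles $c(u)$ is much smaller than $2H(u)$, because (2) carries evidence from one batch to the next.

**Proof sketch (full proofs in Appendices B and D).** Wrongly abandoning the best arm costs order $T$, so it must have probability about $1/T$. Noise has about $T$ opportunities to imitate a fall. Each imitation must therefore succeed with probability about $1/T^2$, which gives $d_{i,k}$.

Once the drop is confirmed, only polylogarithmically many locations remain. Comparing the arm with the new leader then needs only confidence $1/T$. The same samples serve both tests, so (2) contains a maximum rather than a sum.

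## 5 Rested rotting bandits

**Setup.** A *rested profile* $u$ gives each arm a finite decreasing list of levels, with all levels of all arms distinct. It also marks a level $\theta$ of one arm $i^\star$, such that every other arm has a level below $\theta$.

Fix $\rho>0$ smaller than the inverse of the total number of levels. The last level of each arm lasts forever. A *placement* gives every other level a length in $[\rho T,2T]$, counted in pulls, subject to two conditions:

- the levels above $\theta$ have total length $A\le(1-\rho)T$;
- the level $\theta$ has length at least $T-A$.

The oracle thus collects everything above $\theta$ and finishes on $\theta$.

For $i\ne i^\star$, let $u_i^-$ be its first level below $\theta$. Let $u_i^+$ be its last level above $\theta$, or $+\infty$ if there is none. Put $\Delta_i=\theta-u_i^-$, $D_i=u_i^+-u_i^-$, and
$$c(u)=\sum_{i\ne i^\star}\Delta_i\max\Big\{\frac2{\Delta_i^2},\frac4{D_i^2}\Big\},\qquad H(u)=\sum_{i\neq i^\star}\frac1{\Delta_i}.$$
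On these problems, $\Delta_i$ is the pseudo-gap in Proposition 7 of Seznec et al. (2020).

**Theoretical guarantees.**

**Theorem 3.** *Let a policy be consistent for rested problems. For every rested profile and every $\delta>0$, almost all placements satisfy $\mathbb E[R_T]\ge(1-\delta)\,c(u)\log T$.*

**Theorem 4.** *For every rested profile, $\pi_{\rm A}$ has $\mathbb E[R_T]\le(c(u)+o(1))\log T$, uniformly over placements.*

A stationary problem with the same gaps has coefficient $2H(u)$. Since $D_i>\Delta_i$, we have $2H(u)\le c(u)<4H(u)$. Decay is strictly harder exactly when some $D_i<\sqrt2\,\Delta_i$. The rested benchmark of Seznec et al. (2020) has $D=2\Delta$, so it cannot display this effect. Letting $u_i^+\downarrow\theta$ gives the following.

**Corollary 1.** *Suppose a consistent policy has $\mathbb E[R_T]\le(C+o(1))H(u)\log T$ on every rested profile, uniformly over placements. Then $C\ge4$.*

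Theorems 1–4 also show that knowing the setting or the horizon does not improve the leading term.

## 6 The critical tuning of RAW-UCB

**Theorem 5.**

*(i) For $\alpha\ge2$, RAW-UCB is consistent for both settings. On every restless or rested profile it has $\mathbb E[R_T]\le(2\alpha+o(1))H(u)\log T$, uniformly over placements.*

*(ii) For $1\le\alpha<2$, it has $\mathbb E[R_T]=T^{2-\alpha+o(1)}$ on every stationary problem with a unique best arm.*

So the unmodified algorithm with $\alpha=2$ reaches the limit set by Corollary 1. The stationary tuning $\alpha=1$ has almost linear regret, and the empirical tuning $\alpha=1.4$ has regret $T^{0.6+o(1)}$. Our proof obtains this regret from a rare event, so it does not conflict with good simulations at moderate horizons.

## References

- Besson, L., Kaufmann, E., Maillard, O.-A., and Seznec, J. (2022). Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*, 23.
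- Garivier, A. and Moulines, E. (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 35.
- Heidari, H., Kearns, M., and Roth, A. (2016). Tight policy regret bounds for improving and decaying bandits. *IJCAI*.
- Huang, Y.-H., Gerogiannis, A., Bose, S., and Veeravalli, V. V. (2025). Detection augmented bandit procedures for piecewise stationary MABs: a modular approach. arXiv:2501.01291.
- Huang, Y.-H. and Veeravalli, V. V. (2024). High probability latency sequential change detection over an unknown finite horizon. arXiv:2408.05817.
- Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory*, 44.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6.
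- Levine, N., Crammer, K., and Mannor, S. (2017). Rotting bandits. *NeurIPS*.
- Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 42.
- Merhav, N. (1993). On the minimum description length principle for sources with piecewise constant parameters. *IEEE Trans. Inf. Theory*, 39.
- Mukherjee, S. and Maillard, O.-A. (2019). Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits. arXiv:1905.13159.
- Saha, A. and Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.
- Seznec, J. (2020). *Apprentissage automatique séquentiel pour les systèmes éducatifs intelligents*. PhD thesis, Université de Lille.
- Seznec, J., Locatelli, A., Carpentier, A., Lazaric, A., and Valko, M. (2019). Rotting bandits are no harder than stochastic ones. *AISTATS*.
- Seznec, J., Ménard, P., Lazaric, A., and Valko, M. (2020). A single algorithm for both restless and rested rotting bandits. *AISTATS*; arXiv:2604.21432.

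## A Outline

Appendix B proves Lemma 1 and Theorems 1 and 3. Appendix C proves Propositions 1 and 2. Appendix D proves Theorems 2 and 4, and Appendix E proves Theorem 5.

Throughout, $\ell=\log T$, and $g$ is the smallest difference between two distinct values of the profile (or of the finite set $S$). Outside Appendix C and the proof of Lemma 1, $T$ is large and all estimates are uniform over placements.

## B Lower bounds

### Proof of Lemma 1

Fix $j$. Let $\delta_t=\mu^j_{i_t,t}-\nu_{i_t,t}$ and $Q_t=\sum_{s\le t}\delta_s^2$. Let $\xi_t$ be the noise at round $t$ under $\mu^j$. The log-likelihood ratio of $\mu^j$ to $\nu$ is $Q_T/2+\sum_t\delta_t\xi_t$.

Both $\delta_t$ and $Q_t$ are determined before $\xi_t$. Hence $W=\sum_t\delta_t\xi_t\mathbf 1\{Q_t\le2q\ell\}$ has second moment at most $2q\ell$. On $E_j\cap\{W\le\epsilon\ell\}$, the likelihood ratio is at most $T^{q+\epsilon}$. By Chebyshev's inequality,
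$$\mathbb P_{\mu^j}(E_j)\le T^{q+\epsilon}\,\mathbb P_\nu(E_j)+2q/(\epsilon^2\ell).$$
Sum over $j$ and use $\sum_j\mathbb P_\nu(E_j)\le p\,\mathbb P_\nu(R_T\ge\kappa T)\le p\,\mathbb E_\nu[R_T]/(\kappa T)$. ∎

### Restless decay

Let $z_{i,k}\ell$ be the number of pulls of arm $i$ in batch $k$. For a fixed arm $i$, write $a_{kl}=(u_k^\star-u_{i,l})_+^2$ for $l\le k$. This coefficient vanishes when $i=i_l^\star$. In the next two lemmas the policy is consistent.

**Lemma 2 (exploration).** *Let $i\ne i_k^\star$ and $C,\delta>0$. The event $E=\{R_T\le C\ell,\ \sum_{l\le k}a_{kl}z_{i,l}\le2-\delta\}$ has probability $o(1)$, uniformly over placements.*

*Proof.* Take $\epsilon<\min(g,1/2)$. Obtain $\nu$ by replacing $u_{i,l}$ with $\max(u_{i,l},u_k^\star+\epsilon)$ for all $l\le k$. This problem is rotting.

If $i=i_l^\star$ with $l<k$, then $u_{i,l}>u_{i_k^\star,l}\ge u_k^\star$, so batch $l$ is unchanged. In the other batches, $z_{i,l}\le C/g$ on $E$. Thus, on $E$, the sum in condition 1 of Lemma 1 is at most $(2-\delta+O(\epsilon))\ell$. For small $\epsilon$, this is at most $2(1-2\epsilon)\ell$.

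In $\nu$, arm $i$ is best in batch $k$ by a margin $\epsilon$. On $E$ it is pulled only $O(\ell)$ times there, so condition 2 holds with $\kappa=\epsilon\rho/2$. Apply Lemma 1 with one event and $q=1-2\epsilon$. ∎

**Lemma 3 (detection).** *If arm $i$ falls at batch $k$ and $0<\delta<1$, then the average over placements of $\mathbb P(z_{i,k}\le(1-\delta)d_{i,k})$ is $o(1)$.*

*Proof.* Put $\epsilon=2\delta/3$, $q=2-3\epsilon$ and $h=(1-\delta)d_{i,k}\ell$. Freeze all breakpoints except $\tau=t_{k-1}$, and call the problem $\mu^\tau$. Split the range of $\tau$ into $O(T^\epsilon)$ intervals of length at most $T^{1-\epsilon}$. For $\tau$ in the interval $J=(s,s']$, define
$$F_\tau=\{i_t=i\text{ for all }t\in(s,\tau]\},\qquad E_\tau=F_\tau\cap\{i\text{ is pulled at most }h\text{ times in }(\tau,t_k]\}.$$

Let $\mu'$ be the problem in which batch $k-1$ lasts until $T$. It agrees with $\mu^\tau$ up to round $\tau$. Therefore
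$$\sum_\tau\mathbb P_{\mu^\tau}(F_\tau^c)\le T^{1-\epsilon}\sum_J\mathbb P_{\mu'}(\exists t\in J:i_t\ne i)\le T^{1-\epsilon}\,\mathbb E_{\mu'}[R_T]/g=o(T).$$

Next define a rotting problem $\nu^J$. On $(s,t_k]$, arm $i$ has value $u_{i,k-1}$ and each arm $j\ne i$ has value $u_{j,k}$. Elsewhere $\nu^J$ agrees with the problems $\mu^\tau$, $\tau\in J$. We check the conditions of Lemma 1 on $E_\tau$.

1. The two problems differ only at the pulls of $i$ in $(\tau,t_k]$, and $h(u_{i,k-1}-u_{i,k})^2=2q\ell$.
2. The regret in $\nu^J$ is at least $g(\rho T-h)\ge g\rho T/2$.
3. The number of pulls of $i$ in $(s,t_k]$ lies in $[\tau-s,\tau-s+h]$, so we may take $p=h+1$.

Hence $\sum_{\tau\in J}\mathbb P_{\mu^\tau}(E_\tau)\le T^{1-2\epsilon+o(1)}+O(|J|/\ell)$, and the sum over all $J$ is $o(T)$. There are $O(T^{\Upsilon-2})$ choices of the frozen breakpoints and $\Theta(T^{\Upsilon-1})$ placements, which proves the claim. ∎

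These constraints form a linear program in the style of Graves and Lai (1997). Monotonicity lets us solve it.

**Lemma 4.** *Fix an arm $i$. Suppose that $z_k\ge d_{i,k}$ and $\sum_{l\le k}a_{kl}z_l\ge2$ whenever $i\ne i_k^\star$. Then $\sum_kz_k\Delta_{i,k}\ge\sum_kx_{i,k}\Delta_{i,k}$.*

*Proof.* We may set $z_k=0$ when $i=i_k^\star$. Let $l$ be the first index with $z_l\neq x_{i,l}$. The constraints give $e=z_l-x_{i,l}>0$. Lower $z_l$ by $e$, which preserves the constraints up to index $l$. If $l=\Upsilon$ or $u^\star_{l+1}\le u_{i,l}$, no later constraint involves $z_l$.

Otherwise $i\neq i^\star_{l+1}$. On $v>u_{i,l}$, the function $\varphi(v)=(v-u_{i,l})/(v-u_{i,l+1})$ is non-decreasing with values in $(0,1]$. Raise $z_{l+1}$ by $e\varphi(u^\star_{l+1})^2$. For every $k>l$ we have $a_{kl}\le\varphi(u^\star_{l+1})^2a_{k,l+1}$, so all constraints hold. The added cost is at most $e(u^\star_{l+1}-u_{i,l})$, which is at most the saved cost $e\Delta_{i,l}$.

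Repeating this step turns $z$ into $x$ without increasing the cost. ∎

*Proof of Theorem 1.* Draw the placement uniformly. By Lemmas 2 and 3, with probability $1-o(1)$, either $R_T>c(u)\ell$ or $z/(1-\delta)$ satisfies the constraints of Lemma 4 for every arm. In both cases $R_T\ge(1-\delta)c(u)\ell$. By Markov's inequality, this event has probability at least $1-\delta$ for almost all placements. Since $\delta$ is arbitrary, the theorem follows. ∎

### Rested decay

In any rested problem, let $\theta$ be the $T$-th largest of the values $\mu_i(n)$, $n\le T$. Subtracting $\theta$ from every mean gives
$$R_T=\sum_i\sum_{n\le N_{i,T}}(\theta-\mu_i(n))_++\sum_i\sum_{N_{i,T}<n\le T}(\mu_i(n)-\theta)_+. \tag{3}$$
For a placement of a profile, this $\theta$ is the marked level. For $i\neq i^\star$, let $N_i^\star$ be the total length of its levels above $\theta$. Let $O_i=(N_{i,T}-N_i^\star)_+$ count its *overpulls*. By (3), $R_T\ge\sum_{i\ne i^\star}\Delta_iO_i$.

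*Proof of Theorem 3.* Fix $i\ne i^\star$ and $0<\epsilon<\min(g,1/2)$.

*Exploration.* Let $q=1-2\epsilon$ and $E=\{O_i\le2q\ell/(\Delta_i+\epsilon)^2\}$. Obtain $\nu$ by replacing $\mu_i$ with $\max(\mu_i,\theta+\epsilon)$. On $E$ all overpulls of $i$ are at level $u_i^-$, so condition 1 of Lemma 1 holds.

The $T$-th largest value of $\nu$ is at least $\theta+\epsilon$. On $E$, at least $T-A-O_i\ge\rho T/2$ pulls have mean at most $\theta$ in $\nu$. By (3), condition 2 holds with $\kappa=\epsilon\rho/2$. Lemma 1 gives $\mathbb P(E)=o(1)$.

*Detection.* Suppose $N_i^\star>0$. Freeze all lengths except that of $u_i^+$, and index the resulting problems $\mu^a$ by $a=N_i^\star$. Let $\nu$ be the problem in which $u_i^+$ lasts forever. Put
$$q=2-3\epsilon,\qquad h=2q\ell/D_i^2,\qquad E_a=\{a-T^\epsilon\le N_{i,T}\le a+h\}.$$

Condition 1 holds by the choice of $h$, and condition 3 holds with $p=2T^\epsilon$. The $T$-th largest value of $\nu$ is at least $\theta+g$. On $E_a$, at least $T-A-h$ pulls have mean at most $\theta$ in $\nu$. So condition 2 holds with $\kappa=g\rho/2$, and
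$$\sum_a\mathbb P_{\mu^a}(E_a)\le T^{1-\epsilon+o(1)}+O(T/\ell)=o(T).$$
By (3), we also have $\mathbb P_{\mu^a}(N_{i,T}<a-T^\epsilon)\le\mathbb E_{\mu^a}[R_T]/(gT^\epsilon)=o(1)$. Thus $\sum_a\mathbb P_{\mu^a}(O_i\le h)=o(T)$.

Let $f$ be the number of lengths in a placement. Our choice of $\rho$ gives $\Theta(T^f)$ placements, and there are $O(T^{f-1})$ choices of the frozen lengths. So the average of $\mathbb P(O_i\le h)$ over placements is $o(1)$.

Combining the two bounds for all arms, a uniform placement gives $R_T\ge(c(u)-O(\epsilon))\ell$ with probability $1-o(1)$. We conclude as for Theorem 1. ∎

## C Statistical guarantees

### Proof of Proposition 1

We may assume that $t$ exceeds a universal constant. By a union bound over windows, the condition on $|\hat\mu_i^h-\bar\mu_i^h|$ fails with probability at most $Kt^{-2}$. When it holds, $U^4_{i,t}\ge\mu_{i,t}$. It remains to control the anchored bound of a fixed arm $i$.

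Let $\chi_{i,n}=(b\sum_j\bar\varepsilon_j^2)^{1/2}$, where $\bar\varepsilon_j$ is the average noise in block $j$. Since the means decrease, $Z_{i,n}(v)\le\chi_{i,n}$ for all $v\le m_{i,n}$. The norm $\chi$ of a standard Gaussian vector of dimension at most $b$ satisfies $\mathbb P(\chi>\sqrt b+y)\le e^{-y^2/2}$. Hence
$$\mathbb P(\chi>r(\gamma))\le e^{-\gamma\lambda-b/2}. \tag{4}$$

Write $N=N_{i,t-1}$. The anchored bound can be below $\mu_{i,t}$ only if $\chi_{i,N}>r(1)$. We distinguish three ways of being anchored. A subscript $s$ denotes the parameters of round $s$. For $s\in[t/\lambda,t]$ we have $b_s\ge b/2$, $w/2\le w_s\le w$ and $\eta_s\ge\eta$.

*Short history.* By (4), the values $N\le w$ contribute probability at most $we^{-b/2}/t$.

*False alarm.* Call an alarm at round $s$ and pull $n$ false if $m_{i,n-2w_s+1}-m_{i,n}\le\eta_s/2$. Then one of two events occurs:

- the average noise in $\hat u$ exceeds $\eta_s/2$;
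- $\chi_{i,n}>r_s(2)$, with blocks of length $b_s$.

Indeed, if the first fails, then $\hat u-\eta_s\le m_{i,n}$. Both events depend only on $n$, the integer $\lambda_s$ and the noise variables. Their total probability is at most
$$e^{-\lambda_s^{5/4}/8}+e^{-2\lambda_s-b_s/2}\le2\lambda^2t^{-2}e^{-b/4}.$$
There are at most $t\lambda$ pairs $(n,\lambda_s)$. So a false alarm in $[t/\lambda,t]$ has probability at most $2\lambda^3e^{-b/4}/t$.

*True alarm.* Now suppose the anchoring alarm, at round $s$ and pull $n$, is not false. Since $n\le N<n+w$, the first pull used by $\chi_{i,N}$ lies in $(n-2w_s,n]$. Let $p$ be its pull number in the rested case and its round in the restless case.

The alarm rule places all the pulls in $(n-2w_s,n]$ within $3w$ consecutive rounds. In both settings, therefore,
$$\mu_i(\max(1,p-3w))-\mu_i(p+3w)>\eta/2.$$
The left side sums to at most $6wV$ over $p\ge1$. So $p$ belongs to a deterministic set of size at most $12wV/\eta$. For each fixed $p$, the next $w$ noises of arm $i$ are independent standard Gaussians. By (4), this case contributes at most $12wVe^{-b/2}/(\eta t)$.

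Since $e^{-b/4}$ decays faster than any power of $\lambda$, the proposition follows. ∎

### Proof of Proposition 2

At a good round, for all $h\le N_{i_t,t-1}$,
$$\bar\mu_{i_t}^h+\sqrt{32\log t/h}\ \ge\ \text{index of }i_t\ \ge\ \mu_t^\star. \tag{5}$$

Consider a run of successive pulls of one arm. Suppose the last one made at a good round is the $(h+1)$-th, at round $t$. By (5), the first $h$ have total mean at least $h\mu_t^\star-\sqrt{32h\log T}$. Charge $V$ to each remaining pull of the run. At most one of these is made at a good round.

In the rested case, take as runs the pulls beyond an optimal allocation. Each replaces an uncollected value, which is at most $\mu_t^\star$ for all $t\le T$. In the restless case, take the pulls of each arm in each $I_k$, and use $\mu_s^\star\le\mu_t^\star+\omega_k$ for $s,t\in I_k$. The Cauchy–Schwarz inequality over the $K$ or $\Upsilon K$ runs gives the bounds. ∎

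## D Upper bounds

### Counting mistakes

Inequality (5) has the following consequence.

**(C)** *If an arm is pulled at a good round $t$ with index at least $v$, then at most $32\log t/\delta^2$ of its earlier pulls have mean at most $v-\delta$.*

Indeed, those pulls are its most recent ones, so they form a window.

For each arm and each value $v$, apply (C) with $\delta=g$ at the last good mistake up to round $t$ on this arm with best value $v$. This gives, for $t\ge2$,
$$M_t\le C\log t+B, \tag{6}$$
where $C$ depends only on $K$ and the finite set of values. By (1) and Proposition 1, $\pi_{\rm A}$ is consistent for both settings. Moreover, $R_T\le V(C\ell+B)$ and $\mathbb E[B]=O(1)$. So it suffices to prove that $\mathbb P(R_T>(c(u)+\delta)\ell)=o(1)$ for every $\delta>0$.

For a rested profile and any policy,
$$M_T<\rho T\ \Longrightarrow\ \text{all values above $\theta$ are collected and }R_T=\sum_{i\neq i^\star}\Delta_iO_i. \tag{7}$$
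To see this, note that at least $T-A\ge\rho T$ pulls have mean at most $\theta$. They would all be mistakes if a value above $\theta$ were left. So none is left, and $i^\star$ is never pulled below $\theta$. Overpulls are mistakes, so those of arm $i$ all have mean $u_i^-$. Now use (3).

### A typical event

We describe falls in the same way in both settings. A fall of arm $i$ has a pull number $a$, a round $s_0$, and values $u^+>u^-$, with $D=u^+-u^-$.

- *Restless:* arm $i$ falls at batch $k$. Then $s_0=t_{k-1}$, $a=N_{i,s_0}$, $u^+=u_{i,k-1}$ and $u^-=u_{i,k}$.
- *Rested:* $i\ne i^\star$ and $a=N_i^\star>0$. Then $s_0$ is the round of pull $a$, and $u^\pm=u_i^\pm$.

We also define *zones* of noise variables. Each arm has a zone made of its first $\ell^2$ noises. A rested fall has the zone of pull numbers within $\ell^2$ of $a$. A restless fall has the first $4\ell^2$ noises of its arm that are unused at round $s_0-\lceil2\ell^2\rceil$.

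Let $\mathcal E$ be the event that:

- every round in $[\sqrt\ell,T]$ is good;
- for every $h$, every sum of $h$ consecutive noises in a zone has absolute value at most $\sqrt h\log\ell$.

By Proposition 1 and a union bound,
$$\mathbb P(\mathcal E^c)\le o(1)+O\big(\ell^4e^{-(\log\ell)^2/2}\big)=o(1).$$
We work on $\mathcal E$ from now on. There $B\le\sqrt\ell$ and $M_T=O(\ell)$. Every fall then has two properties.

**(F1)** Arm $i$ has value $u^+$ and is the unique best arm during the $\rho T/2$ rounds up to $s_0$. From the start of these rounds on, all other arms are at most $u^+-g$.

**(F2)** We have $\rho T\le s_0\le T-\rho T/2$, and arm $i$ has value $u^-$ during the next $\rho T/2$ rounds.

In the restless case both are immediate. In the rested case, $s_0$ exists by (7). One of the first $O(\ell)$ pulls at level $u^+$ is not a mistake, and levels are distinct, which gives (F1). Every pull of mean at most $\theta$ before $s_0$ is a mistake, so $s_0\le A+O(\ell)$. Together with the lower bound on lengths, this gives (F2).

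By (F1), arm $i$ is pulled in all but $O(\ell)$ of the $\rho T/2$ rounds up to $s_0$. So in both settings the zone of the fall covers all pull numbers within $\ell^2$ of $a$.

Suppose that $n\le\ell^2$, or that $|n-a|\le\ell^2/2$ for a fall of arm $i$. For bounded $v$ and the parameters of any round $t\le T$,
$$Z_{i,n}(v)=\Big(\sum_{\max(0,n-w)<j\le n}(v-m_{i,j})_+^2\Big)^{1/2}+o(\sqrt\ell). \tag{8}$$
Indeed, removing the noise changes $Z$ by at most $\chi_{i,n}\le\sqrt b\log\ell$. Without noise, $Z^2$ differs from the sum by $O(b)$. This error comes from one incomplete block and the $O(1)$ blocks in which the mean changes. Finally, $b=O(\ell^{3/4})$.

### Before and after the alarm

Fix $0<\epsilon<1$.

**Lemma 5.** *On $\mathcal E$, after each fall the arm raises an alarm within $O(\ell)$ rounds. The first such alarm occurs at a pull in $(a+h^-,a+\lceil h^+\rceil]$, where $h^\pm=(4\pm\epsilon)\ell/D^2$.*

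*Proof.* We consider only rounds within $\rho T/2$ of $s_0$. For these, $\lambda=\ell+O(1)$ and $w\gg\ell$.

Take a pull $n$ with $a-\ell^2/2<n\le a+\lceil h^+\rceil$. The pulls averaged in $\hat u$ have mean $u^+$, so $|\hat u-u^+|\le\log\ell/\sqrt w\le\eta$. Thus $u^+-2\eta\le\hat u-\eta\le u^+$, and (8) gives
$$Z_{i,n}(\hat u-\eta)=D\sqrt{(n-a)_+}+o(\sqrt\ell).$$
Since $r(2)=(2+o(1))\sqrt\ell$, the test on $Z$ fails for $n\le a+h^-$ and succeeds for $n=a+\lceil h^+\rceil$.

It remains to show that the policy does not pause the arm during this test. Call a round after $s_0$ *waiting* if, before it, arm $i$ has neither raised an alarm since the fall nor reached pull $a+\lceil h^+\rceil$. In a waiting round the arm is not anchored, because none of its last $w$ pulls raised an alarm. So its index is $U^4_{i,t}$.

A window of length $h\le\ell^2/2$ contains at most $\min(h,h^+)\le\sqrt{hh^+}$ pulls of mean $u^-$. Its upper confidence bound is therefore at least
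$$u^++\frac{\sqrt{8\log t}-\sqrt{5\ell}-\log\ell}{\sqrt h}\ge u^+ .$$
For a longer window, the bound is at least $\bar\mu_i^h\ge u^+-2Dh^+/\ell^2$, because the round is good.

So the index of $i$ is at least $u^+-g/2$ in every waiting round. By (F1) and (C), the other arms are pulled $O(\ell)$ times in these rounds. Hence there are only $O(\ell)$ waiting rounds.

They end with an alarm or with pull $a+\lceil h^+\rceil$. In the second case, the arm was pulled in $3w-O(\ell)\ge2w$ of the last $3w$ rounds, so this pull raises an alarm. ∎

**Lemma 6.** *On $\mathcal E$, let round $t$ be a mistake on arm $i$ (restless case) or an overpull of arm $i$ (rested case). Let $a$ be the pull number of its latest fall, with $a=0$ if there is none. If there is a fall, assume that $t$ comes after the alarm of Lemma 5. Then*
$$\sum_{a<j\le N_{i,t}}(\mu_t^\star-m_{i,j})_+^2\le(2+\epsilon)\ell .$$

*Proof.* All pulls in the sum are mistakes. In the restless case this is because the arm cannot have been best in between without falling again. By (6), there are at most $C\log t+\sqrt\ell$ terms. This proves the claim when $\log t\le\ell^{3/4}$.

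Otherwise, round $t$ is good and $w\ge\ell^{9/8}>N_{i,t}-a$. The arm is then anchored. Either $a=0$, or its alarm came at a round $s\ge\rho T\ge t/\lambda$.

Its index is at least $\mu_t^\star$, so
$$Z_{i,N_{i,t-1}}(\mu_t^\star)\le r(1)\le(1+o(1))\sqrt{2\ell}.$$
Apply (8). The last pull adds only $O(1)$ to the sum. ∎

*Proof of Theorem 4.* Consider the last overpull of an arm $i\neq i^\star$, if there is one. If the arm has a fall and this pull comes no later than the alarm, Lemma 5 gives $O_i\le\lceil h^+\rceil$. Otherwise, Lemma 6 and $\mu_t^\star\ge\theta$ give $O_i\Delta_i^2\le(2+\epsilon)\ell$. By (7), $R_T\le(1+\epsilon)c(u)\ell$ on $\mathcal E$. ∎

*Proof of Theorem 2.* Let $i\neq i_k^\star$. Lemma 2 applies because $\pi_{\rm A}$ is consistent and $R_T=O(\ell)$ on $\mathcal E$. Together with Lemma 5, it shows that with probability $1-o(1)$,
$$z_{i,k}\ge d_{i,k}-O(\epsilon)\qquad\text{and}\qquad\sum_{l\le k}a_{kl}z_{i,l}\ge2-\epsilon .$$

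One of these inequalities is tight up to $O(\epsilon)$.

- If the arm is not pulled in batch $k$, then $z_{i,k}=0\le d_{i,k}$.
- If it falls at batch $k$ and is not pulled in this batch after the alarm, Lemma 5 gives $z_{i,k}\le d_{i,k}+O(\epsilon)$.
- Otherwise, apply Lemma 6 to its last pull in the batch. Pulls before its latest fall have mean at least $u_k^\star$, so we obtain $\sum_{l\le k}a_{kl}z_{i,l}\le2+\epsilon$.

Thus $z$ satisfies recursion (2) up to $O(\epsilon)$. By induction on $k$, $z_{i,k}=x_{i,k}+O(\epsilon)$ whenever $i\ne i_k^\star$. Hence $R_T\le(c(u)+O(\epsilon))\ell$ with probability $1-o(1)$. ∎

## E Analysis of RAW-UCB

For $y>0$ and $s\ge1$, the Gaussian tail bound shows that, for a fixed arm and a fixed $n$,
$$\mathbb P\Big(\exists h\le n:\ \frac1h\sum_{n-h<j\le n}\varepsilon_{i,j}<-y-\sqrt{\tfrac{2\alpha\log s}{h}}\Big)\le\sum_{h\ge1}e^{-(\sqrt{2\alpha\log s}+y\sqrt h)^2/2}\le\frac{2}{y^2}\,s^{-\alpha}e^{-y\sqrt{2\alpha\log s}}. \tag{9}$$
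We will also use that $\sum_ss^{-1}e^{-y\sqrt{\log s}}$ converges for every $y>0$.

**Upper bounds in Theorem 5.** Fix $0<\epsilon<g/4$. Call round $t$ *low* if the event in (9), with $s=t$ and $y=\epsilon$, occurs for some arm and some $n<t$. The expected number of low rounds up to $T$ is $O(1)$ for $\alpha\ge2$, and $O(T^{2-\alpha})$ for $\alpha<2$. At any other round $t>K$, the pulled arm has index at least $\mu_t^\star-\epsilon$.

Fix an arm and a stretch (a level or a batch) on which its mean is a constant $v$. Suppose its $(h+1)$-th pull in the stretch, with $h\ge1$, is made at a round that is not low and has $\mu_t^\star\ge v+\Delta$, where $\Delta\ge g$. The window of length $h$ shows that one of the following holds:

- $h\le2\alpha\ell/(\Delta-2\epsilon)^2$;
- the first $h$ noises of the stretch have average above $\epsilon$.

The expected number of $h$ of the second kind is at most $2/\epsilon^2$.

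So there is a variable $X\ge0$ such that, for every stretch and every $\Delta\ge g$, the number of its pulls with $\mu_t^\star\ge v+\Delta$ is at most
$$\frac{2\alpha\ell}{(\Delta-2\epsilon)^2}+X. \tag{10}$$
Here $\mathbb E[X]=O(1)$ for $\alpha\ge2$, and $\mathbb E[X]=O(T^{2-\alpha})$ for $\alpha<2$.

In particular $M_T=O(\ell+X)$. By (1), this proves consistency in (i) and the upper bound in (ii).

For a restless profile, multiply (10) by $\Delta=\Delta_{i,k}$ and sum. For a rested profile with $M_T<\rho T$, use (7) and apply (10) to each level $u_i^-$ with $\Delta=\Delta_i$. If instead $M_T\ge\rho T$, then $X=\Omega(T)$ and $R_T\le VT=O(X)$. Taking expectations and letting $\epsilon\to0$ proves (i).

**Lower bound in Theorem 5(ii).** Let arm $1$ be the best arm. Apply (9) to arm $2$ with $s=n+1$, and sum over $n$. Since $\alpha\ge1$, we can fix $y$ so large that the sum is at most $1/2$. This gives an event $G$ of probability at least $1/2$, depending only on the noises of arm $2$. On $G$, the index of arm $2$ never drops below $\mu_2-y$.

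Let $F$ be the event that
$$\mu_1+\varepsilon_{1,n}+\sqrt{2\alpha\ell}<\mu_2-y\quad\text{for some }n\le T/2.$$
Each $n$ satisfies this inequality independently, with probability $T^{-\alpha+o(1)}$. Hence $\mathbb P(F)=T^{1-\alpha+o(1)}$. Moreover, $F$ is independent of $G$.

On $F\cap G$, suppose arm $1$ reaches such a pull $n$. Its window of length one then keeps its index below that of arm $2$ until round $T$. So $N_{1,T}\le T/2$ on $F\cap G$, whether or not pull $n$ is reached. Therefore
$$\mathbb E[R_T]\ge\frac{gT}{4}\,\mathbb P(F)=T^{2-\alpha+o(1)}.\qquad∎$$
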